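# The Classifier Learned by RIS-Assisted Over-the-Air Federated Learning with Noisy Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of over-the-air federated learning with a noisy downlink bound a gradient norm or an optimality gap. Such bounds do not say which classifier is learned. We answer this question for logistic regression trained over links assisted by a reconfigurable intelligent surface (RIS), with imperfect channel state information (CSI). On separable binary data, the model grows linearly, and its direction converges almost surely to the solution of an explicit convex program determined by the downlink. If the RIS is designed for the uplink and CSI is perfect, the high-power limit is distance-weighted discrimination rather than the maximum-margin classifier. Under any fixed CSI error, the margin is at most of order $P^{-1/2}$ in the downlink power $P$ whenever the mean classifier makes a training error. We find, with its exact leading constant, the number of RIS elements with which a downlink-aware design guarantees a target margin over an accurate link. We also show that noise added by the server restores the margin.

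## I. Introduction

Over-the-air federated learning (OTA-FL) trains a model by alternating a broadcast from a parameter server (PS) with analog aggregation of the users' updates. When the broadcast is also analog, every user starts from a corrupted model. Convergence bounds for this setting appear in [2], [3] for strongly convex losses and in [4], [5] for non-convex losses.

Mao and Yener [1] study such a system with an RIS, adaptive local steps and imperfect CSI. Their users receive the model multiplied by a random gain. The resulting error term contains a bound $V(t)$, quadratic in $t$, on the squared model norm. Their experiment is logistic regression. On separable data, the gradient of this loss tends to zero along every separating ray, so a stationarity bound cannot distinguish a good separator from a poor one.

Over perfect links, the separator is known. Gradient descent [6], stochastic gradient descent (SGD) [7] and local gradient descent [8] converge in direction to the maximum-margin classifier under suitable step sizes. The closest work to ours is by Ji et al. [9]. They show that a loss with a polynomial tail can select another direction. They also show that, for every convex loss decreasing strictly to zero, the limit retains margin $\gamma^2/(2n)$ on $n$ samples of maximum margin $\gamma$.

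In this work, we determine the classifier selected by the scheme of [1]. Our limit theorem holds at every signal-to-noise ratio (SNR), for every constant learning rate and every partition of the data. It allows uplink misalignment of infinite variance. It shows that the quadratic order of $V(t)$ is attained, and it gives an exact divergence threshold for non-separable data. We then show that fading acts as a polynomial tail whose exponent is set by the RIS. CSI errors have a stronger effect: they can drive the margin to zero on a fixed dataset, which no loss covered by [9] can do. Finally, we give two designs that restore the margin.

## II. System Model

### A. Federated Learning Model

There are $n$ samples with unit-norm features $x_j\in\mathbb R^d$ and labels $y_j\in\{\pm1\}$. Put $z_j=y_jx_j$. The samples are partitioned among $m$ users. User $i$ holds a nonempty index set $S_i$ and has weight $\alpha_i=|S_i|/n$, and $i(j)$ denotes the owner of sample $j$. The objective is
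$$F(w)=\frac1n\sum_{j}\ln\big(1+e^{-z_j^\top w}\big).$$
The margin of a unit vector is $\operatorname{mar}(v)=\min_j z_j^\top v$. The data are *$\gamma$-separable* if some unit vector has margin at least $\gamma>0$, and *separable* if this holds for some $\gamma$. The *mean classifier* is $\bar z=\frac1n\sum_jz_j$.

### B. RIS-Assisted Communication Model

*1) Uplink communication model.* The PS receives the superposition of the users' signals in Gaussian noise. In round $t$, user $i$ has effective channel $h_t^{u,i}$ and estimate $\hat h_t^{u,i}$. The uplink paths are independent of the downlink paths.

*2) Downlink communication model.* Each user has one direct path and $N$ reflected paths. Their estimates form a vector $\hat g_t^i\in\mathbb C^{N+1}$ with independent, nondegenerate, zero-mean circular Gaussian entries. These vectors are independent across users and i.i.d. across rounds. This describes Rayleigh user links and a line-of-sight hop between the PS and the RIS. For unit-modulus phases $\theta_{t,k}$,
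$$\hat h_t^i=\hat g_{t,0}^i+\sum_{k=1}^N\theta_{t,k}\hat g_{t,k}^i,\qquad h_t^i=\hat h_t^i+\tilde h_t^i .$$
The end-to-end error $\tilde h_t^i\sim\mathcal{CN}(0,\sigma_e^2)$ is independent of the estimates, the phases and the past. The receiver noise is independent and $\mathcal{CN}(0,\sigma^2I)$, with $\sigma>0$.

Reference [1] takes the error to be independent of the true channel. For a jointly Gaussian channel and estimate, the two conventions differ by a positive rescaling of the estimate.

## III. Joint Communication and Learning Design

Each round consists of a phase update, a broadcast, local training and aggregation, as in [1]. We start from any $w_0\ne0$ and write $v_t=w_t/\|w_t\|$.

### A. Downlink Transmission

The PS uses its full budget $P$ in every round. It broadcasts
$$\beta_t\big(w_t+a\|w_t\|\zeta_t\big),\qquad \beta_t=\frac{1}{\|w_t\|}\sqrt{\frac{P}{1+a^2d}},$$
where $\zeta_t\sim\mathcal N(0,I)$ is an independent dither. The scheme of [1] has $a=0$.

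User $i$ divides its received signal by $\beta_t\hat h_t^i$ and keeps the real part:
$$w_{t,0}^i=\|w_t\|\Big(\rho_t^i(v_t+a\zeta_t)+\frac{\nu\,\xi_t^i}{|\hat h_t^i|}\Big),\qquad \rho_t^i=1+\frac{\delta\,\chi_t^i}{|\hat h_t^i|}.\tag{1}$$
Here $\xi_t^i\in\mathbb R^d$ and $\chi_t^i\in\mathbb R$ are independent standard Gaussians, and
$$\nu^2=\frac{\sigma^2(1+a^2d)}{2P},\qquad \delta^2=\frac{\sigma_e^2}{2}.$$

### B. Uplink Transmission

User $i$ takes $\tau_t^i\ge1$ SGD steps with a constant rate $\eta>0$:
$$w_{t,k+1}^i=w_{t,k}^i+\frac{\eta\,z_{j_k}}{1+\exp(z_{j_k}^\top w_{t,k}^i)}.$$
The channel inversion rule of [1], with a constant receive scaling, gives
$$w_{t+1}=w_t+\sum_i\alpha_i\kappa_t^i\,\frac{w^i_{t,\tau_t^i}-w_{t,0}^i}{\tau_t^i}+\varepsilon_t,\qquad \kappa_t^i=\operatorname{Re}\frac{h_t^{u,i}}{\hat h_t^{u,i}}.\tag{2}$$

### C. Phase Design

An *uplink rule* chooses the phases from the past and the uplink channels. The design in [1] is of this type. The *product rule* instead maximizes $\prod_i|\hat h_t^i|$, breaking ties lexicographically.

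We say that user $i$ has *diversity order* $D$ if $\Pr(|\hat h_t^i|\le r)\sim c_ir^{2D}$ as $r\to0$, with $0<c_i<\infty$. Full diversity for a single co-phased user is well known [10]. The product rule gives it to all users at once.

**Lemma 1.** *Every uplink rule gives $D=1$, whatever $N$ is. The product rule gives $D=N+1$ to every user, and no rule gives more.*

*Proof.* Under an uplink rule, $\hat h_t^i\sim\mathcal{CN}(0,\Omega_i)$ given the past and the phases, where $\Omega_i$ is the sum of the path variances. Thus $D=1$ and $c_i=1/\Omega_i$. Under any rule, $|\hat h^i|\le\|\hat g^i\|_1$, so $D\le N+1$.

For independent uniform phases, Jensen's formula gives
$$\mathbb E_\theta\ln|\hat h^i|\ge\ln\max_k|\hat g_k^i|.$$
Hence the product rule achieves $\prod_i(|\hat h^i|/\|\hat g^i\|_1)\ge(N+1)^{-m}$. Each factor is at most one, so each is at least $(N+1)^{-m}$.

Now fix the other users' paths. Positive scaling of $\hat g^i$ does not change the selected phases. Therefore $\{\hat g^i:|\hat h^i|\le r\}=r\mathcal A$, where $\mathcal A$ lies between the $\ell_1$ balls of radii $1$ and $(N+1)^m$. If $\phi_i$ is the density of $\hat g^i$, dominated convergence gives
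$$\Pr(|\hat h^i|\le r)\sim r^{2N+2}\phi_i(0)\,\mathbb E\operatorname{vol}(\mathcal A).\qquad\blacksquare$$

Throughout, the phases follow one of these two rules. In both cases $|\hat h_t^i|$ has a fixed law and is independent of the past.

## IV. Convergence Analysis

Let $\mathbb E_t$ and $\Pr_t$ condition on the history before round $t$. We make three assumptions.

**Assumption 1 (Local steps).** The number $\tau_t^i$ may depend on the past and on the channel estimates, and $\Pr_t(\tau_t^i>k)\le\epsilon_k$ for a deterministic sequence $\epsilon_k\to0$. The indices $j_k$ are then drawn independently and uniformly from $S_i$.

**Assumption 2 (Uplink misalignment).** Given the past and the local training of round $t$, $\kappa_t^i$ has mean one. Moreover, $\mathbb E_t|\kappa_t^i|^{3/2}$ is uniformly bounded.

**Assumption 3 (Uplink noise).** The vector $\varepsilon_t\sim\mathcal N(0,\sigma_u^2I)$, with $\sigma_u>0$, is independent of the past and of the other variables of round $t$.

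Assumption 2 covers untruncated inversion of a Rayleigh estimate with an independent Gaussian error, for which $\kappa_t^i$ has infinite variance.

### A. The Limit of the Global Model

Let $Q$ be the standard Gaussian tail function. By (1), a sample with score $z_j^\top v_t=u$ is misclassified by the model that user $i$ receives with probability
$$q_i(u)=\mathbb E\,Q\Big(\frac{|\hat h^i|\,U}{\sqrt{\nu^2+\delta^2U^2}}\Big),\qquad U\sim\mathcal N(u,a^2).\tag{3}$$
This function is positive, continuous and strictly decreasing. Define the convex function $\Psi$ and its negative gradient $b$ by
$$\Psi(v)=-\frac1n\sum_j\int_0^{z_j^\top v}q_{i(j)}(u)\,du,\qquad b(v)=\frac1n\sum_jq_{i(j)}(z_j^\top v)\,z_j .$$

**Theorem 1 (Limit of the model).** *Let $v^*$ minimize $\Psi$ over $\|v\|\le1$, and put $s=\|b(v^*)\|$. Under Assumptions 1–3,*
$$\frac{w_t}{\eta t}\to s\,v^*\quad\text{almost surely.}$$
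*If $s>0$, then $v^*$ is unique, has unit norm, and $v_t\to v^*$ almost surely. Separable data always give $s>0$.*

The proof uses drift arguments for random walks [11]. It compares $\|w\|$ with $\langle v^*,w\rangle$, as in the perceptron-style analysis of [9].

We first record a martingale bound. Let $M_t$ be a real martingale with $M_0=0$ whose increments have conditional $3/2$-moments at most $C$. The von Bahr–Esseen inequality [12] gives $\mathbb E|M_t|^{3/2}\le2Ct$. For $\epsilon>0$, Doob's inequality on dyadic blocks then gives
$$\Pr\big(\exists t:|M_t|>B+\epsilon t\big)\le\sum_{k\ge0}\frac{C\,2^{k+2}}{(B+\epsilon2^k)^{3/2}}\longrightarrow0\quad(B\to\infty).\tag{4}$$
In particular, $\max_{t\le T}|M_t|=o(T)$ almost surely.

Put $\Delta_t=w_{t+1}-w_t$. Each local step has length at most $\eta$, so $\mathbb E_t\|\Delta_t\|^{3/2}$ is uniformly bounded. Hence (4) applies to the martingale part of any Lipschitz function of $w_t$. Also, $\|\Delta_t\|=o(t)$ almost surely.

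**Lemma 2.** *There is a deterministic nonincreasing function $\omega$, with $\omega(r)\to0$ as $r\to\infty$, such that*
$$\|\mathbb E_t\Delta_t-\eta b(v_t)\|\le\omega(\|w_t\|),$$
$$\big|\mathbb E_t\|w_{t+1}\|-\|w_t\|-\eta\langle v_t,b(v_t)\rangle\big|\le\omega(\|w_t\|).$$

*Proof.* Let $r=\|w_t\|$, fix a user $i$, and write $z_j^\top w_{t,0}^i=rY_j$. The additive Gaussian term in (1) gives
$$\Pr\nolimits_t\big(|Y_j|\le r^{-1/2}\big)\le\mathbb E\min\Big\{1,\frac{|\hat h^i|}{\nu\sqrt r}\Big\}.$$
Thus, with probability tending to one uniformly as $r\to\infty$, all $|Y_j|$ exceed $r^{-1/2}$ and $\eta\tau_t^i\le\sqrt r/2$.

On this event, every score $z_j^\top w_{t,k}^i$ keeps its sign during local training and has magnitude at least $\sqrt r/2$. Step $k$ is therefore within $\eta e^{-\sqrt r/2}$ of $\eta\mathbf 1\{Y_{j_k}<0\}z_{j_k}$. Off the event, the difference is at most $\eta$.

The indices are independent of $(\tau_t^i,w_{t,0}^i)$. Hence the average of these idealized steps has mean
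$$\frac{\eta}{|S_i|}\sum_{j\in S_i}q_i(z_j^\top v_t)z_j.$$
Equation (2) and Assumption 2 give the first claim. The second follows from the first and
$$0\le\|w_t+\Delta_t\|-r-\langle v_t,\Delta_t\rangle\le\min\Big\{2\|\Delta_t\|,\frac{\|\Delta_t\|^2}{2r}\Big\}\le\frac{\|\Delta_t\|^{3/2}}{\sqrt r}.\qquad\blacksquare$$

**Lemma 3.** *Let $\|x\|=1$ and $0<c<1$. Suppose that $\langle x-cv,b(v)\rangle>0$ on the cap $\{v:\|v\|=1,\ \langle x,v\rangle\ge c\}$. Then $\|w_t\|\to\infty$ almost surely. With positive probability, $v_t$ stays in the cap for all $t\ge1$.*

*Proof.* Let $H(w)=\langle x,w\rangle-c\|w\|$. If $H(w)>R>0$, then $\|w\|>R$ and $w/\|w\|$ lies in the cap. By compactness and Lemma 2, there is $\epsilon>0$ such that, for every sufficiently large $R$, the drift of $H(w_t)$ is at least $\epsilon$ on $\{H>R\}$.

Fix such an $R\ge\|w_0\|$. Choose $B$ so that (4) is at most $1/2$ for the martingale part of $H(w_t)$. From any stopping time at which $H>R+B$, induction shows that $H>R$ forever with conditional probability at least $1/2$.

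There is a constant $C_1$ with $\Pr_t(\|\Delta_t-\varepsilon_t\|\le C_1)\ge1/2$. On that event, if $\|w_t\|\le R$, then
$$H(w_{t+1})\ge H(\varepsilon_t)-2(R+C_1).$$
Since $H$ is unbounded above, Assumption 3 gives $\Pr_t(H(w_{t+1})>R+B)\ge p_0$ whenever $\|w_t\|\le R$, for some constant $p_0>0$.

Each visit to the ball of radius $R$ is therefore the last one with conditional probability at least $p_0/2$. There are finitely many visits almost surely, and $R$ can be arbitrarily large. The same estimate at $t=0$ proves the second claim. $\blacksquare$

*Proof of Theorem 1.* The optimality condition is $b(v^*)=sv^*$, with $\|v^*\|=1$ if $s>0$. In that case, convexity gives $\Psi(v)-\Psi(v^*)\ge s(1-\langle v^*,v\rangle)$, which proves uniqueness. If $s=0$, every minimizer over the ball is a global minimizer, so $b$ vanishes at all of them. For separable data, $b(v)$ has positive inner product with any separator, so $s>0$.

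For unit $v$, define
$$\Gamma(v)=\langle v^*-v,b(v)\rangle\ge\Psi(v)-\Psi(v^*)\ge0 .$$
If $\Gamma(v)=0$, then $v$ is a minimizer and $b(v)=sv^*$. Fix $\epsilon>0$. By compactness, there is $A\ge1$ such that
$$\|b(v)-sv^*\|\le\epsilon+A\,\Gamma(v)\quad\text{for all unit }v.\tag{5}$$

Choose $R\ge\|w_0\|$ with $A\omega(R)\le\epsilon$. For a horizon $T$, let $t_0-1$ be the last time before $T$ at which $\|w_t\|\le R$. Then $\|w_{t_0}\|=o(T)$ almost surely.

By Lemma 2, the nonnegative process $\|w_t\|-\langle v^*,w_t\rangle$ has drift at most $-\eta\Gamma(v_t)+2\omega(\|w_t\|)$. Its martingale part is $o(T)$ uniformly over subintervals of $[0,T]$. Summing pathwise gives
$$\eta\sum_{t=t_0}^{T-1}\Gamma(v_t)\le2\omega(R)T+o(T).$$
Now sum the increments $\Delta_t$ over the same interval, and use Lemma 2 and (5):
$$\|w_T-\eta(T-t_0)sv^*\|\le(\eta+3)\epsilon T+o(T).\tag{6}$$
As $\epsilon$ is arbitrary, this proves the theorem when $s=0$.

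If $s>0$, then
$$\langle v^*-cv,b(v)\rangle=\Gamma(v)+(1-c)\langle v,b(v)\rangle .$$
By continuity, this is positive on the cap around $v^*$ when $c$ is close to one. Lemma 3 shows that $t_0$ stays bounded almost surely, and (6) completes the proof. $\blacksquare$

The limit direction does not depend on the learning rate, the local steps or the uplink. On separable data, $\|w_t\|^2$ is of order $t^2$, so the order of $V(t)$ in [1] cannot be improved.

We call the users *symmetric* if they have the same path variances, and then write $q=q_i$. Let $p=\Pr(\rho_t^i<0)$, which is positive exactly when $\sigma_e>0$. With $u_-=\max\{-u,0\}$, define
$$p_c=\min_{0\ne v\in\operatorname{span}\{z_j\}}\frac{\sum_j(z_j^\top v)_-}{\sum_j|z_j^\top v|}.$$

**Corollary 1 (Divergence threshold).** *Let the users be symmetric and $a=0$. If $p\ge p_c$, then $s>0$ at every power. If $p<p_c$, there is a finite $P_c$ such that $s>0$ exactly when $P<P_c$. Whenever $p_c>0$ and $s>0$, the loss $F(w_t)$ grows linearly almost surely.*

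*Proof.* By (3), $q(u)=\tilde q(u/\nu)$, where $\tilde q$ does not depend on $P$ and decreases strictly from $1-p$ to $p$. Write $b(v)=\tilde b(v/\nu)$ accordingly. Then $s=0$ exactly when $\tilde b$ has a zero of norm at most $1/\nu$. Put
$$\Psi_\infty(v)=\lim_{r\to\infty}\frac{\Psi(rv)}r=\frac1n\sum_j\big[(z_j^\top v)_--p|z_j^\top v|\big].$$

For every $x$ and every nonzero $v$ in the span of the data, $\langle\tilde b(x),v\rangle>-\Psi_\infty(v)$. If $p\ge p_c$, some such $v$ has $\Psi_\infty(v)\le0$, so $\tilde b$ has no zero.

If $p<p_c$, then $\Psi$ is coercive on the span. Hence $\tilde b$ has a zero $x$ of least norm, and $P_c=\sigma^2\|x\|^2/2$.

Finally, $F(w_t)/t\to(\eta s/n)\sum_j(z_j^\top v^*)_-$. This is positive when $s,p_c>0$, because $v^*=b(v^*)/s$ lies in the span. $\blacksquare$

### B. Impact of Downlink Power

**Theorem 2 (Power destroys the margin).** *Let the data be separable, the users symmetric, $a=0$, and $\sigma_e>0$ fixed. The following hold for either phase rule and every $N$.*

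*(a) As $P\to\infty$, $v^*$ tends to the direction of the least-norm point $x_p$ of*
$$\mathcal Z_p=\Big\{\frac1n\sum_j\pi_jz_j:\ p\le\pi_j\le1-p\Big\}.$$
*For all sufficiently small $p$, $x_p/p$ is the projection of $\bar z$ onto the cone $\{v:z_j^\top v\ge0\ \forall j\}$.*

*(b) If $z_k^\top\bar z<0$ for some $k$, then $\operatorname{mar}(v^*)\le C/\sqrt P$, with $C$ independent of $P$.*

*Proof.* (a) As $\nu\to0$, $\Psi$ converges uniformly on the ball to
$$\Psi_\infty(v)=-\min_{x\in\mathcal Z_p}\langle x,v\rangle.$$
Separability gives $x_p\ne0$. On the ball, $\min_x\langle x,v\rangle\le\langle x_p,v\rangle\le\|x_p\|$, with equality throughout exactly at $v=x_p/\|x_p\|$. Hence the minimizers converge to this point.

The projection of $\bar z$ has the form $y=\frac1n\sum_j(1+r_j)z_j$, where $r_j\ge0$ and $r_jz_j^\top y=0$. If $p(2+\max_jr_j)\le1$, then $py\in\mathcal Z_p$. Every $x\in\mathcal Z_p$ satisfies $\langle x,y\rangle\ge p\langle\bar z,y\rangle=p\|y\|^2$. Thus $x_p=py$.

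(b) Suppose that $\mu=\operatorname{mar}(v^*)>0$. Take the inner product of $sv^*=b(v^*)$ with $z_k$:
$$0<p\,z_k^\top\bar z+\frac1n\sum_j\big(q(z_j^\top v^*)-p\big)z_k^\top z_j\le-p|z_k^\top\bar z|+\tilde q(\mu/\nu)-p .$$
Since $\tilde q(x)\to p$ as $x\to\infty$, the ratio $\mu/\nu$ is bounded independently of $P$. $\blacksquare$

The two impairments act differently. Additive noise mostly flips samples near the decision boundary, and their updates increase the margin. A negative gain flips all samples, and these updates point on average along $\bar z$. More power suppresses only the first effect. The mean classifier also arises, for a different reason, in learning with symmetric label noise [13].

### C. Impact of the RIS and of Dithering

We now improve the power and the CSI together. We let $\nu\to0$ with $a=0$, keeping fixed the law of the estimates and the ratio
$$\lambda=\delta^2/\nu^2=P\sigma_e^2/\sigma^2 .$$
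For $0<\mu<\gamma\le1/\sqrt2$, define
$$\bar\gamma=\bar\gamma(\mu)=\frac{\gamma}{\cos(\arcsin\gamma-\arcsin\mu)}\in(\gamma,1).$$
The next lemma refines the margin argument of [9] by an angle estimate.

**Lemma 4.** *Let the data be $\gamma$-separable. Let $v$ be a unit vector with scores $u_j=z_j^\top v$, and suppose that $\sum_jf_j(u_j)z_j=s'v$, where $s'>0$ and the $f_j$ are positive and nonincreasing. If $\operatorname{mar}(v)\le\mu$, then*
$$(\bar\gamma-\mu)\min_jf_j(\mu)\le(n-1)\max_jf_j(\bar\gamma).\tag{7}$$
*The inequality remains true with $\gamma$ in place of $\bar\gamma$.*

*Proof.* Let $v^\circ$ be a unit vector with margin at least $\gamma$, and let $u_k\le\mu$. Comparing angles to $z_k$, the angle between $v$ and $v^\circ$ is at least $\arcsin\gamma-\arcsin\mu$. Hence
$$\gamma\sum_jf_j(u_j)\le s'\langle v,v^\circ\rangle\le\frac{\gamma}{\bar\gamma}s'=\frac{\gamma}{\bar\gamma}\sum_jf_j(u_j)u_j .$$
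So $\sum_jf_j(u_j)(u_j-\bar\gamma)\ge0$. Term $k$ is at most $-(\bar\gamma-\mu)f_k(\mu)$, and each other term is at most $f_j(\bar\gamma)$. This proves (7). The last statement follows by monotonicity. $\blacksquare$

**Theorem 3 (High-SNR classifier).** *Let the data be separable, and let $D$ and $c_i$ be as in Lemma 1. Put $f(u)=(\lambda+u^{-2})^D$. In the limit above, $v^*$ converges to the unique solution $v_{D,\lambda}$ of*
$$\min\ \sum_jc_{i(j)}\int_{z_j^\top v}^1f(u)\,du\quad\text{subject to }\|v\|\le1,\ \ z_j^\top v>0\ \ \forall j.\tag{8}$$

*Proof.* Let $\xi\sim\mathcal N(0,1)$ be independent of $\hat h^i$. For $u>0$, (3) reads
$$q_i(u)=\Pr\big(|\hat h^i|<\nu\xi\sqrt{\lambda+u^{-2}}\big).\tag{9}$$
We have $\Pr(|\hat h^i|\le r)\le Cr^{2D}$ for all $r>0$. Dominated convergence therefore gives
$$\frac{q_i(u)}{\nu^{2D}\,\mathbb E\xi_+^{2D}}\to c_if(u),$$
locally uniformly in $u>0$.

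Let the data be $\gamma$-separable, with $\gamma\le1/\sqrt2$. Since $f(0+)=\infty$, some $\mu\in(0,\gamma)$ satisfies
$$(\gamma-\mu)f(\mu)\min_ic_i>nf(\gamma)\max_ic_i.$$
Lemma 4, applied with $f_j=q_{i(j)}$, shows that $\operatorname{mar}(v^*)>\mu$ for all small $\nu$.

We may thus pass to the limit in $b(v^*)=sv^*$. Every limit point $v$ is a unit vector with positive scores, and $\sum_jc_{i(j)}f(z_j^\top v)z_j$ is a positive multiple of $v$. This is the optimality condition of the convex program (8). The positive multiplier gives uniqueness, as in Theorem 1. $\blacksquare$

For the design of [1], the objective in (8) is, up to an additive constant,
$$\sum_j\frac1{\Omega_{i(j)}}\Big(\frac1{z_j^\top v}-\lambda\,z_j^\top v\Big).$$
With perfect CSI, this is distance-weighted discrimination [14] without intercept or slack. Users with weaker channels receive larger weights.

**Theorem 4 (Worst-case margin).** *Let the users be symmetric, $d\ge3$, $n\ge\max\{m,2\}$ and $0<\mu<\gamma\le1/2$.*

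*(a) There is a $\gamma$-separable dataset of size $n$ on which every uplink rule with $a=0$ gives*
$$\operatorname{mar}(v^*)\le\gamma\sqrt{8/(n-1)}$$
*for all $N$, $P$ and $\sigma_e$.*

*(b) Fix $\lambda\ge0$. Let $N^*(n)$ be the least $N$ for which the product-rule limit $v_{N+1,\lambda}$ has margin at least $\mu$ on all $\gamma$-separable datasets of size at most $n$. As $n\to\infty$,*
$$N^*(n)=(1+o(1))\frac{\ln n}{\Lambda},\qquad\Lambda=\ln\frac{\lambda+\mu^{-2}}{\lambda+\bar\gamma^{-2}}.$$

*(c) Use either phase rule, any $N$, and the dither level*
$$a^2=\frac{\gamma^2-\mu^2}{2\ln\big(n/(\gamma-\mu)\big)}.$$
*There is $\epsilon>0$ such that $\operatorname{mar}(v^*)>\mu$ on all $\gamma$-separable datasets of size $n$ whenever $\nu,\delta\le\epsilon$, whatever their ratio.*

*Proof.* (a) In the first two coordinates, take one copy of $z_1=(\gamma,\sqrt{1-\gamma^2})$ and $n-1$ copies of $z_2=(\gamma,-\sqrt{1-\gamma^2})$. Then $z_1^\top z_2\le-1/2$.

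We may assume that both scores $u_1,u_2$ of $v^*$ are positive. Their sum is at most $2\gamma$. The inner product of $sv^*=b(v^*)$ with $z_1$ gives
$$q(u_1)\ge\tfrac{n-1}2\,q(u_2)\ge\tfrac{n-1}2\,q(2\gamma).$$
By (9),
$$q(u)=\mathbb E\big[1-\exp\big(-\nu^2\xi_+^2(\lambda+u^{-2})/\Omega\big)\big].$$
This is a nonnegative concave function of $u^{-2}\in[0,\infty)$, so $u^2q(u)$ is nondecreasing in $u$. Hence $u_1^2q(u_1)\le4\gamma^2q(2\gamma)$, and $u_1^2\le8\gamma^2/(n-1)$.

(b) Since $f(\mu)/f(\bar\gamma)=e^{(N+1)\Lambda}$, Lemma 4 shows that $(N+1)\Lambda\ge\ln\big(n/(\bar\gamma-\mu)\big)$ suffices.

For the converse, fix $\mu'\in(0,\mu)$, and put $\gamma'=\bar\gamma(\mu')$ and $k=\lfloor(n-1)/2\rfloor$. Take $k$ copies of each of $(\gamma',\pm\sqrt{1-\gamma'^2},0)$, and one copy of $(\mu',0,\sqrt{1-\mu'^2})$.

The vector $(\cos\vartheta,0,\sin\vartheta)$ has scores $\gamma'\cos\vartheta$ and $\sin(\vartheta+\arcsin\mu')$. At $\vartheta=\arcsin\gamma-\arcsin\mu'$, both equal $\gamma$. The data are therefore $\gamma$-separable.

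By symmetry, uniqueness and the optimality condition, $v_{N+1,\lambda}$ has this form with $0<\vartheta<\pi/2$. If its margin is at least $\mu$, then
$$\vartheta\ge\vartheta_0:=\arcsin\mu-\arcsin\mu'>0.$$
Dividing the third coordinate of the optimality condition by the first gives
$$\tan\vartheta_0\le\tan\vartheta\le\frac{f(\mu)}{2k\gamma'f(\gamma')}.\tag{10}$$
Thus
$$(N+1)\ln\frac{\lambda+\mu^{-2}}{\lambda+\gamma'^{-2}}\ge\ln n-O(1).$$
Let $n\to\infty$, and then let $\mu'\uparrow\mu$.

(c) By (3), $q(u)\to Q(u/a)$ as $(\nu,\delta)\to(0,0)$. The function $e^{x^2/2}Q(x)$ is decreasing, so
$$\frac{Q(\mu/a)}{Q(\gamma/a)}\ge e^{(\gamma^2-\mu^2)/(2a^2)}=\frac n{\gamma-\mu}.$$
Hence $(\gamma-\mu)q(\mu)>(n-1)q(\gamma)$ for all small $\nu$ and $\delta$. This condition does not involve the dataset, and Lemma 4 gives the claim. $\blacksquare$

Part (b) holds the end-to-end ratio $\lambda$ fixed. If each path instead adds its own error, so that $\lambda=(N+1)\lambda_0$ with $\lambda_0>0$, then $f(\mu)/f(\gamma')\le\exp(1/(\lambda_0\mu^2))$. By (10), no RIS size suffices for large $n$. The estimates must therefore improve as the surface grows. In contrast, part (c) allows a small fixed CSI error at arbitrarily high power.

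### D. More Than Two Classes

For softmax regression, the model is a matrix $W$, transmitted as a vector. A local step on $(x,y)$ adds $\eta(e_y-\operatorname{softmax}(Wx))x^\top$, where $e_y$ is a coordinate vector. We take $a=0$ and use the Frobenius norm.

**Proposition 1.** *(a) If $\sigma_e=0$, the convergence statement of Theorem 1 holds for any number of classes, with*
$$\Psi(V)=\frac1n\sum_j\Big(\mathbb E\big[\max_k(Vx_j+\xi'_j)_k-\max_k\xi'_{j,k}\big]-(Vx_j)_{y_j}\Big),$$
*where $\xi'_j=\nu\xi/|\hat h^{i(j)}|$ and $\xi$ is a standard Gaussian vector.*

*(b) Let $\sigma_e>0$. Take three symmetric users, where user $i$ holds the single sample $e_i\in\mathbb R^3$ with label $i$. For all large $P$, there are eight disjoint closed caps, each of which contains $W_t/\|W_t\|$ for all $t\ge1$ with positive probability. In particular, there is no deterministic limit direction.*

*Proof.* Apply the proof of Lemma 2 to the pairwise differences of class scores. It gives the same estimates with the continuous field
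$$b(V)=\frac1n\sum_j\big(e_{y_j}-\pi_j(V)\big)x_j^\top,$$
where $\pi_j(V)$ is the law of the index of the largest entry of $\rho^{i(j)}Vx_j+\xi_j'$. Lemma 3 then holds unchanged.

(a) Here $\rho=1$, so $b=-\nabla\Psi$ with $\Psi$ convex. This is the usual perturbed-maximum identity [15]. The convergence proof of Theorem 1 uses no other property of $b$.

(b) For each of the eight maps $\varphi$ on $\{1,2,3\}$ with $\varphi(i)\ne i$ for all $i$, let $V_\varphi$ have columns $(e_i-e_{\varphi(i)})/\sqrt6$. On the cap $\langle V_\varphi,V\rangle\ge c=0.99$, column $i$ has its largest entry at $i$ and its smallest at $\varphi(i)$, with gaps at least $0.2$. The caps are therefore disjoint.

As $P\to\infty$, $\pi_i(V)\to(1-p)e_i+pe_{\varphi(i)}$ uniformly on the cap. Hence $b(V)\to(\sqrt6\,p/3)V_\varphi$ uniformly there. Since $\langle V_\varphi-cV,V_\varphi\rangle\ge1-c$, Lemma 3 applies to every cap for large $P$. $\blacksquare$

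## V. Numerical Results

We evaluate the limit (8) on the dataset of Theorem 4(a), with $\gamma=1/2$, $n=101$ and symmetric users. The margin is $\sin\psi$, where $\psi\in(0,\pi/3)$ solves
$$f(\sin\psi)\cos\psi=100\,f\big(\sin(\tfrac\pi3-\psi)\big)\cos(\tfrac\pi3-\psi).$$
We use $N=45$ elements, as in [1]. The entries below come from this equation and are not simulations.

| Design | Margin, $\lambda=0$ | Margin, $\lambda=100$ |
|---|---|---|
| Maximum-margin classifier | 0.50 | 0.50 |
| Uplink rule ($D=1$) | 0.11 | 0.014 |
| Product rule ($D=46$) | 0.49 | 0.29 |

Every listed direction separates the data, so the loss and its gradient tend to zero along all of them. Their margins nevertheless differ by a factor of more than thirty.

## VI. Conclusion

We have determined the almost-sure limit of binary logistic regression under RIS-assisted OTA-FL with a noisy downlink. At high SNR, the classifier is selected by the fading law near zero and by the ratio of CSI error to noise. Power alone can destroy the margin, while downlink-aware phases with accurate CSI, or server-side dithering, restore it. With three classes, imperfect CSI can make the outcome random.

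All limits are taken first in the number of rounds. In Theorem 3, the speed $s$ is of order $\nu^{2D}$, so the limit may be approached slowly over a very good link. We do not prove a finite-time rate.
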